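# The Resolution of a Binary Sensor with Finitely Many Thresholds under Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A constant is measured in noise by a *binary* sensor whose threshold can be switched among $m$ values fixed in advance. The noise distribution is *unknown* and may change with the past. We ask how accurately the constant can be identified when the thresholds are placed optimally. The best worst-case error is of order $m^{-1}$ for median-zero noise and $m^{-2}$ for symmetric noise. It is of order $(m^2\log m)^{-1}$ if the noise is also *unimodal*, and $m^{-4}$ if it is *log-concave*. One explicit threshold set is order-optimal for all four classes and every noise level. For *Gaussian* noise with an arbitrarily varying variance, the best error over a bounded threshold range is $m^{-(2+o(1))m}$. The rates are attained by *stochastic approximation* and by a *probably approximately correct* algorithm. Both select thresholds at random, and no deterministic selection rule improves on order $m^{-1}$ in any of these classes.

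## I. INTRODUCTION

When the cumulative distribution function (CDF) of the noise is known and invertible, one fixed threshold identifies a constant from binary observations [15]. Csáji and Weyer [2] showed that a known conditional median is enough if the threshold can take any value, even for dependent and nonstationary noise. They also considered *finitely many* thresholds and i.i.d. symmetric noise. There they took the attainable goal to be the threshold closest to the parameter, and approached it with a bandit algorithm.

In this paper we ask how much such a sensor can really resolve, and where its $m$ thresholds should be placed. The closest threshold has worst-case error of order at least $1/m$. The table gives the best possible error at a fixed noise level.

| Conditional noise distribution | Optimal thresholds | Equidistant thresholds, at best |
|---|---|---|
| median zero | $m^{-1}$ | $m^{-1}$ |
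| symmetric | $m^{-2}$ | $m^{-1}$ |
| symmetric, unimodal | $(m^2\log m)^{-1}$ | $m^{-2}$ |
| symmetric, log-concave | $m^{-4}$ | $m^{-3}$ |
| Gaussian, varying variance | $m^{-(2+o(1))m}$ | $m^{-(1+o(1))m}$ |

Each entry of the middle column is proved with matching upper and lower bounds. In the first four rows we also determine the dependence on the noise level, and the sample size has the same order as without quantization. In the last row the thresholds are confined to a bounded interval.

The closest earlier idea comes from binary response models. Chen, Khan and Tang [1] showed that conditional symmetry adds identifying power, through comparisons of two response probabilities. Identity (3) below is that comparison in our setting. Komarova [7] found sharp bounds for given discrete regressors under a median restriction. These works take the design as given.

For an unbounded equidistant grid of mesh $h$, the bias of the quantized mean is a classical subject [3]. It is $O(h^2)$ for densities of bounded variation, and the sharp constant is given in [10]. Results on one-bit estimation [6], [8] do not limit the number of available thresholds. Recent identification methods rely on continuously distributed inputs [4], or optimize the thresholds for a specified noise model [13]. Our threshold sets borrow their geometry from additive bases [12] and from nested and coprime arrays [9], [14]. To our knowledge, the last four optimal rates in the table are new.

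## II. PRELIMINARIES

In this section we define the resolution of a threshold set and recall why symmetry helps.

### A. Problem Setting

Let $\theta^*\in[0,1]$ be unknown and let $S\subset\mathbb R$ be a finite set. We observe

$$Y_t\triangleq\mathbb I(\theta^*+N_t\le c_t),\qquad c_t\in S,\quad t=0,1,\dots \tag{1}$$

A *procedure* selects $c_t$ and an estimate $\theta_t$ using $Y_0,\dots,Y_{t-1}$ and uniform random numbers $U_0,\dots,U_t$. Let $(\mathcal F_t)_{t\ge-1}$ be a filtration to which $(N_t,U_t)$ is adapted, and put $F_t(z)\triangleq\mathbb P(N_t\le z\mid\mathcal F_{t-1})$.

### B. Basic Assumptions

Fix $\kappa\in(0,1/5]$ and a *noise level* $\sigma\in(0,1]$.

**Assumption 1:** $U_t$ is independent of the $\sigma$-algebra generated by $\mathcal F_{t-1}$ and $N_t$.

**Assumption 2:** Almost surely, each $F=F_t$ satisfies $F(0)=1/2$ and

$$F(z')-F(z)\ge\kappa\,(z'-z)/\sigma\qquad\text{for }-\sigma\le z\le z'\le\sigma. \tag{2}$$

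Assumption 1 lets the noise react to the whole past, but not to the current random number. Assumption 2 says that the noise spreads over a range of order $\sigma$.

We use five classes of CDFs.

- $\mathsf{Med}$ contains all CDFs allowed by Assumption 2.
- $\mathsf{Sym}$ contains those with $F(z)+F(-z)=1$ for all $z$.
- $\mathsf{Uni}$ contains the members of $\mathsf{Sym}$ with a density that is nonincreasing on $(0,\infty)$.
- $\mathsf{LC}$ contains the members of $\mathsf{Sym}$ with a log-concave density.
- $\mathsf{Gau}$ contains $\Phi(\cdot/\tau)$ for $0.8\sigma\le\tau\le1.2\sigma$, where $\Phi$ is the standard normal CDF.

Each class contains the next. A noise is *of class* $\mathcal C$ if $F_t\in\mathcal C$ almost surely for all $t$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$, unless stated otherwise, and may change from line to line.

The *resolution* $\rho(S,\mathcal C)$ is the infimum of those $\varepsilon$ for which some procedure achieves

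$$\limsup_{t\to\infty}|\theta_t-\theta^*|\le\varepsilon\quad\text{almost surely}$$

for every $\theta^*\in[0,1]$ and every noise of class $\mathcal C$.

We call $\theta$ and $\theta'$ *indistinguishable* if there are i.i.d. noises $N,N'$ of class $\mathcal C$ such that $\mathbb P(\theta+N_0\le s)=\mathbb P(\theta'+N_0'\le s)$ for all $s\in S$. Every procedure then has the same law in both cases, so $\rho(S,\mathcal C)\ge|\theta-\theta'|/2$. Such a bound remains valid if the sensor reports all $m$ comparisons at each step.

### C. Pairs of Thresholds

For a parameter $\theta$ and $F\in\mathsf{Sym}$, let

$$D(s,s')\triangleq\tfrac12\big[F(s-\theta)+F(s'-\theta)-1\big]=\tfrac12\big[F(s-\theta)-F(\theta-s')\big]. \tag{3}$$

If $F$ is strictly increasing, $D(s,s')$ has the sign of $(s+s')/2-\theta$. A fair coin toss between two thresholds therefore acts as a threshold at their midpoint. To quantify this, put

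$$\gamma(u)\triangleq(\kappa/8)\min\{1,u/\sigma\}.$$

**Lemma 1:** *Let $F\in\mathsf{Sym}$, $\Delta=x-\theta$ and $s,s'\in[x-\sigma/4,x+\sigma/4]$. If $|s+s'-2x|\le|\Delta|$, then $\operatorname{sgn}(\Delta)D(s,s')\ge2\gamma(|\Delta|)$. If $|\Delta|\ge\sigma/2$, then $\operatorname{sgn}(\Delta)D(s,s')\ge\kappa/4$.*

*Proof.* If $|\Delta|\ge\sigma/2$, both $s-\theta$ and $s'-\theta$ have the sign of $\Delta$ and modulus at least $\sigma/4$. Then (2) gives the bound $\kappa/4\ge2\gamma(|\Delta|)$.

Otherwise both arguments on the right of (3) lie in $[-\sigma,\sigma]$. Their difference has the sign of $\Delta$ and modulus at least $|\Delta|$, so (2) gives the bound $\kappa|\Delta|/(2\sigma)$. $\square$

## III. STOCHASTIC APPROXIMATION AND ACTIVE LEARNING

We first reduce identification to the problem of imitating an arbitrary threshold $x$ with the available ones.

### A. Virtual Sensors

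Let $w_x:S\to\mathbb R$ be nonzero weight vectors, measurable in $x\in[0,1]$, with $\|w_x\|_1\le W$ for some $W\ge1$. Put

$$g(x)\triangleq\sum_{s\in S}w_x(s)\big[F(s-\theta)-\tfrac12\big].$$

We call $(w_x)$ a *virtual sensor* for $\mathcal C$, with *dead zone* $\varepsilon_0>0$ and *cost* $W$, if for all $F\in\mathcal C$ and $x,\theta\in[0,1]$,

$$\operatorname{sgn}(x-\theta)\,g(x)\ge\gamma(|x-\theta|)\qquad\text{whenever }|x-\theta|\ge\varepsilon_0. \tag{4}$$

To *read* it at $x$, draw $c_t=s$ with probability $|w_x(s)|/\|w_x\|_1$ and compute

$$G_t(x)\triangleq\|w_x\|_1\operatorname{sgn}\big(w_x(c_t)\big)\,\big(Y_t-\tfrac12\big).$$

Then $|G_t(x)|\le W/2$. If $x$ is $\mathcal F_{t-1}$-measurable, Assumption 1 shows that $\mathbb E[G_t(x)\mid\mathcal F_{t-1}]$ equals $g(x)$ with $F=F_t$ and $\theta=\theta^*$.

### B. Recursive Algorithm

Let $\Pi$ be the projection onto $[0,1]$. Take deterministic step-sizes $\alpha_t\ge0$ with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, and iterate

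$$\theta_{t+1}\triangleq\Pi\big(\theta_t-\alpha_tG_t(\theta_t)\big),\qquad\theta_0\in[0,1]. \tag{5}$$

When each $w_x$ is a probability vector, this is the projected recursion of [2] with a randomly drawn threshold.

**Theorem 1:** *Given a virtual sensor for $\mathcal C$ and a noise of class $\mathcal C$, iteration (5) satisfies $\limsup_t|\theta_t-\theta^*|\le\varepsilon_0$ almost surely. Hence $\rho(S,\mathcal C)\le\varepsilon_0$.*

As in [2], we use the Robbins–Siegmund theorem [11], in the following form. Suppose $V_t,\xi_t\ge0$ are $\mathcal F_{t-1}$-measurable and $\mathbb E[V_{t+1}\mid\mathcal F_{t-1}]\le V_t-\xi_t+e_t$, where the constants $e_t\ge0$ are summable. Then $V_t$ converges and $\sum\xi_t<\infty$ almost surely.

*Proof of Theorem 1.* Let $v(x)=\max\{0,|x-\theta^*|-\varepsilon_0\}^2$ and $V_t=v(\theta_t)$. The derivative of $v$ is 2-Lipschitz, and $v\circ\Pi\le v$. By (4),

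$$\mathbb E[V_{t+1}\mid\mathcal F_{t-1}]\le V_t-2\alpha_t\gamma(\varepsilon_0)\sqrt{V_t}+\alpha_t^2W^2/4.$$

Thus $V_t$ converges and $\sum\alpha_t\sqrt{V_t}<\infty$. Since $\sum\alpha_t=\infty$, the limit is zero. $\square$

### C. Probably Approximately Correct Algorithm

A standard noisy bisection (cf. [5]) gives a finite-sample guarantee. Let $J$ be the least integer with $(3/4)^J\le2\varepsilon$.

> **BISECTION WITH A VIRTUAL SENSOR**
>
> Input: accuracy $\varepsilon$, failure probability $\delta$
>
> 1. Set $I:=[0,1]$. Repeat steps 2 and 3 for $i=J,J-1,\dots,1$.
> 2. Read the virtual sensor $\lceil W^2\log(2i^2/\delta)/(2\gamma(|I|/4)^2)\rceil$ times at the midpoint of $I$.
> 3. If the readings have a positive sum, delete the right quarter of $I$. Otherwise delete the left quarter.
>
> Output: the midpoint of $I$

**Theorem 2:** *Let $2\varepsilon_0\le\varepsilon\le1/3$ and $0<\delta\le1/8$. With probability at least $1-\delta$, the output is within $\varepsilon$ of $\theta^*$. The number of observations is at most*

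$$CW^2\big[(\sigma/\varepsilon)^2\log(1/\delta)+J\log(J/\delta)\big]. \tag{6}$$

*Proof.* In round $i$ we have $|I|>2\varepsilon(4/3)^{i-1}$. The parameter is lost in that round only if it is at least $|I|/4\ge\varepsilon_0$ from the midpoint and the sum has the wrong sign.

By (4) and the Azuma–Hoeffding inequality, $n$ readings give the wrong sign with probability at most $\exp(-2n\gamma(|I|/4)^2/W^2)\le\delta/(2i^2)$. These probabilities sum to less than $\delta$.

Finally, $\gamma(|I|/4)^{-2}\le C[1+(\sigma/\varepsilon)^2(9/16)^i]$. Summing the sample sizes gives (6). $\square$

For bounded $W$ and fixed $\sigma$, this order is optimal even with unquantized observations. Indeed, take i.i.d. $\mathcal N(0,\sigma^2)$ noise and two parameters $3\varepsilon$ apart. The Kullback–Leibler divergence of $n$ observations is $9n\varepsilon^2/(2\sigma^2)$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, so $n\ge\frac29(\sigma/\varepsilon)^2\log\frac1{4\delta}$.

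### D. Necessity of Randomization

Put $d_0\triangleq1/(2m+2)$. If $|S|\le m$, some interval $(x_0-d_0,x_0+d_0)\subset[0,1]$ contains no threshold. We use this notation again in Section IV.

**Theorem 3:** *If $c_t$ is a deterministic function of $Y_0,\dots,Y_{t-1}$, then no limiting error below $d_0/10$ can be guaranteed, even in the class $\mathsf{Gau}$.*

*Proof.* Let $N_t$ be i.i.d. $\mathcal N(0,\sigma^2)$ and let $x_1=x_0+d_0/5$. Define

$$N_t'\triangleq\frac{c_t-x_1}{c_t-x_0}\,N_t .$$

The factor is determined by the past and lies in $[0.8,1.2]$, so $N'$ is of class $\mathsf{Gau}$. Moreover, $x_1+N_t'\le c_t$ exactly when $x_0+N_t\le c_t$. By induction the two systems give identical observations. $\square$

## IV. NOISE WITH SHAPE CONSTRAINTS

Let $k\triangleq\max\{1,m\sigma\}$. This is roughly the number of thresholds within reach of the noise. Define the *gain* of each class by

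$$\Gamma_{\mathsf{Med}}\triangleq1,\qquad\Gamma_{\mathsf{Sym}}\triangleq k,\qquad\Gamma_{\mathsf{Uni}}\triangleq k\log(2k),\qquad\Gamma_{\mathsf{LC}}\triangleq k^3.$$

For $m\ge12$, let $h=12/m$, $\lambda=h^2$ and $\varphi=(1+\sqrt5)/2$, and put

$$S_m\triangleq\big(h\mathbb Z\ \cup\ (h\mathbb Z+\lambda)\ \cup\ \varphi h\mathbb Z\big)\cap[-1,2]. \tag{7}$$

This set has at most $3(3/h+1)\le m$ elements. It depends neither on $\sigma$ nor on the class.

**Theorem 4:** *Let $m\ge12$, $\sigma\in(0,1]$ and $\mathcal C\in\{\mathsf{Med},\mathsf{Sym},\mathsf{Uni},\mathsf{LC}\}$. Then*

$$\frac{c}{m\,\Gamma_{\mathcal C}}\ \le\ \inf_{S\subset\mathbb R,\ |S|\le m}\rho(S,\mathcal C)\ \le\ \rho(S_m,\mathcal C)\ \le\ \frac{C}{m\,\Gamma_{\mathcal C}}.$$

Thus, once $\sigma$ exceeds $1/m$, more symmetric noise gives a finer resolution. The price is the factor $\sigma^2$ in (6).

### A. Construction of the Weights

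**Lemma 2:** *For each of the four classes, $S_m$ carries a virtual sensor with dead zone at most $C/(m\Gamma_{\mathcal C})$. Its cost is $1$ for the first three classes and at most $128/\sigma$ for $\mathsf{LC}$.*

*Proof.* Write $\Delta=x-\theta$ and $q=\lfloor\sigma/(16h)\rfloor$.

*Median-zero noise.* Put weight $1$ on $h\lfloor x/h\rfloor$. By (2), condition (4) holds with $\varepsilon_0=2h$.

If $q<1/\kappa$, then $k\le C$ and this rule serves all four classes. So assume $q\ge1/\kappa\ge5$, and put $\ell=4h/q$. Then

$$h\le\sigma/80,\qquad q\ge k/384,\qquad\lambda\le\ell<h,\qquad\ell/\sigma\le1/(4q^2).$$

*Mirror images.* Take the first $q$ points $b$ of $\varphi h\mathbb Z$ in $[x+\sigma/8,\infty)$ and reflect them about $x$. Write the images as

$$y_i=2x-b_i=a_i+u_ih,\qquad a_i\in h\mathbb Z,\quad0\le u_i<1,$$

numbered so that $u_1\le\dots\le u_q$. The $a_i$ are distinct because $\varphi>1$. All points $b_i$ and cells $[a_i,a_i+h]$ lie within $\sigma/8+q\varphi h+h\le\sigma/4$ of $x$.

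We claim that

$$u_i\le4i/q. \tag{8}$$

Take a Fibonacci number $q'\in(q/2,q]$ and $p$ coprime to it with $|\varphi-p/q'|<q'^{-2}$. Modulo one, the numbers $jp/q'$ with $0\le j<q'$ form a grid of mesh $1/q'$. The numbers $j\varphi$ differ from them by less than $1/q'$, all in the same direction. They therefore leave no gap of length $2/q'$ on the circle. This property survives reflection and translation, and $2/q'<4/q$, which proves (8).

*Symmetric noise.* Put weight $1/2$ on each of $a_1$ and $b_1$. We have $|a_1+b_1-2x|=u_1h\le\ell$. Lemma 1 gives (4) with $\varepsilon_0=\ell$.

*Unimodal noise.* Let $H_q=\sum_{i\le q}1/i$ and $p_i=1/(iH_q)$. Put the weights

$$p_i/2,\qquad p_i(1-u_i)/2,\qquad p_iu_i/2$$

on $b_i$, $a_i$ and $a_i+h$, respectively. Then $g(x)$ is a convex combination of the numbers $D(a_i,b_i)$ and $D(a_i+h,b_i)$. Lemma 1 therefore settles the case $|\Delta|\ge h$.

Let $|\Delta|<h$ and let $f$ be the density of $F$. Write

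$$g(x)=\sum_ip_i\big[D(y_i,b_i)+R_i/2\big],$$

where $R_i$ is the error at $y_i$ of linear interpolation of $F(\cdot-\theta)$ on the cell $[a_i,a_i+h]$. This error equals $u_ih$ times the difference of two averages of $f(\cdot-\theta)$ within the cell. Hence $|R_i|\le u_ih\,o_i$, where $o_i$ is the oscillation of $f(\cdot-\theta)$ on the cell.

The cells have disjoint interiors and lie to the left of $\theta-\sigma/8+2h\le\theta-\sigma/10$. Monotonicity of $f$ gives $\sum_io_i\le f(-\sigma/10)\le5/\sigma$. By (8), $p_iu_i\le4/(qH_q)$, so

$$\sum_ip_i|R_i|/2\le\frac{10h}{\sigma qH_q}.$$

This is at most $\gamma(|\Delta|)$ when $|\Delta|\ge\varepsilon_0=80h/(\kappa qH_q)$. Lemma 1, applied to $D(y_i,b_i)$, now gives (4).

*Log-concave noise.* Let $v=u_1h/\lambda$. Put the weights $1/2$, $(1-v)/2$ and $v/2$ on $b_1$, $a_1$ and $a_1+\lambda$. The cost is at most $\ell/\lambda\le128/\sigma$. As above, $g(x)=D(y_1,b_1)+R/2$, where $|R|$ is at most $\ell$ times the oscillation of $f(\cdot-\theta)$ on $[a_1,a_1+\ell]$.

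For $0<z<\sigma$ we have $f(z)\ge\kappa/\sigma$ and $f(0)f(z)\le f(z/2)^2\le z^{-2}$. Letting $z\uparrow\sigma$ gives $f\le1/(\kappa\sigma)$ everywhere. The concave function $\log f$ thus oscillates by at most $2\log(1/\kappa)$ on $(-\sigma,\sigma)$. Consequently, $f$ is $C/\sigma^2$-Lipschitz on $[-3\sigma/4,3\sigma/4]$.

If $|\Delta|\ge\sigma/2$, then $|R|/2\le\ell/(2\kappa\sigma)\le\kappa/8$, and the second part of Lemma 1 gives (4). If $|\Delta|<\sigma/2$, then $|R|\le C\ell^2/\sigma^2$, and the first part gives (4) with $\varepsilon_0=C\ell^2/\sigma\le Ch/q^3$. $\square$

If $\sigma$ is known when the thresholds are placed, we may take $\lambda=\ell$ in (7). The last rule then also has cost $1$.

### B. Indistinguishable Parameters

For the lower bound we first find a point that is poorly approximated by midpoints.

**Lemma 3:** *Let $P$ be a set of at most $K$ reals, $K\ge2$, and let $I$ be an interval of length $1/2$. For all $x$ in a subset of $I$ of measure at least $1/8$, the numbers $\eta_{ss'}=|s+s'-2x|$, $(s,s')\in P^2$, satisfy*

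$$\min\eta_{ss'}\ge\frac1{4K^2},\qquad\sum\eta_{ss'}^{-1}\le CK^2\log K,\qquad\sum\eta_{ss'}^{-2}\le CK^4.$$

*Proof.* Let $\eta_0=1/(4K^2)$. The first condition excludes a set of measure at most $K^2\eta_0=1/4$. On the rest of $I$, the integral of each $\eta_{ss'}^{-1}$ is at most $1+\log(1/\eta_0)$, and that of each $\eta_{ss'}^{-2}$ is at most $1/\eta_0$. By Markov's inequality, each of the other two conditions excludes measure at most $1/16$ if $C$ is large enough. $\square$

Let $A\subset[-3,3]$ be finite with $A\cap(-A)=\emptyset$. Label the points of $A$ by $+1$ and those of $-A$ by $-1$. A *switch gap* is an interval between consecutive points of $A\cup(-A)$ that have different labels. Its endpoints are $a$ and $-a'$ for some $a,a'\in A$, and its length is $\eta=|a+a'|$. Different gaps give different ordered pairs $(a,a')$. With $\eta$ running over the switch gaps, put

$$E_{\mathsf{Sym}}\triangleq\max\eta^{-1},\qquad E_{\mathsf{Uni}}\triangleq\sum\eta^{-1},\qquad E_{\mathsf{LC}}\triangleq\sum\eta^{-2}.$$

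These quantities are zero if $A$ is empty. Since $\eta\le6$, we have $E_{\mathsf{Sym}}\le E_{\mathsf{Uni}}\le6E_{\mathsf{LC}}$.

**Lemma 4:** *Let $x\in[0,1/2]$ and $A=\sigma^{-1}(S-x)\cap[-3,3]$, and suppose $A\cap(-A)=\emptyset$. For $\mathcal C\in\{\mathsf{Sym},\mathsf{Uni},\mathsf{LC}\}$ and $d=c/(1+E_{\mathcal C})$, the parameters $x$ and $x+\sigma d$ are indistinguishable in $\mathcal C$.*

*Proof.* Fix a smooth, odd, nondecreasing function $\chi$ that equals $1$ on $[1/2,\infty)$. On a switch gap with center $z_0$ and length $\eta$, let $\psi(z)=\pm\chi((z-z_0)/\eta)$, with the sign that matches the labels. Extend $\psi$ by constants between and beyond the switch gaps. If $A$ is empty, let $\psi=0$.

The function $\psi$ is smooth and odd, with $|\psi|\le1$ and $\psi=1$ on $A$. Moreover,

$$\|\psi'\|_\infty\le CE_{\mathsf{Sym}},\qquad\|\psi''\|_1\le CE_{\mathsf{Uni}},\qquad\|\psi''\|_\infty\le\|\psi'''\|_1\le CE_{\mathsf{LC}}.$$

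Let $T(z)=z-d\psi(z)$. For small $c$, both $d$ and $\|T'-1\|_\infty$ are at most $1/200$. The same bound holds for $\|T''\|_1$ in the cases $\mathsf{Uni}$ and $\mathsf{LC}$, and for $\|T''\|_\infty$ and $\|T'''\|_1$ in the case $\mathsf{LC}$.

Let $Z$ have density proportional to $e^{-V}$ on $[-2,2]$, where $V$ is even. As $T$ is odd, $T(Z)$ is symmetric too. The increasing map $d+T$ fixes every point of $A$, and both $Z$ and $d+T(Z)$ lie in $(-3,3)$. Therefore

$$x+\sigma Z\le s\iff x+\sigma d+\sigma T(Z)\le s\qquad(s\in S).$$

It remains to choose $V$ so that $\sigma Z$ and $\sigma T(Z)$ are of class $\mathcal C$. Up to a constant, the negative log-density of $T(Z)$ at $T(z)$ is $V(z)+\log T'(z)$.

For $\mathsf{Sym}$, take $V=0$.

For $\mathsf{Uni}$, take $V(z)=2\int_0^{|z|}|T''|$. Then $V$ and $V+\log T'$ are nondecreasing on $(0,2)$, so both laws are unimodal.

For $\mathsf{LC}$, take $V(0)=V'(0)=0$ and $V''=2|T''|+2|T'''|$. Then $V$ is convex and $|V'|\le1/100$. The second derivative of the negative log-density of $T(Z)$ at $T(z)$ is

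$$\frac1{T'^2}\left[V''-\frac{V'T''}{T'}+\frac{T'''}{T'}-\frac{2T''^2}{T'^2}\right].$$

The bounds above make it nonnegative, so both laws are log-concave.

In all three cases $0\le V\le1/50$ on $[-2,2]$. Both densities therefore exceed $1/5$ on $[-1,1]$, which gives (2). $\square$

*Proof of Theorem 4.* The upper bound follows from Lemma 2 and Theorem 1. For the lower bound, let $|S|\le m$ and take $x_0,d_0$ from Section III-D.

If $m\sigma\le1/20$, use uniform noise on $[-2\sigma,2\sigma]$. Under both $x_0$ and $x_0+d_0/2$, the signal stays in the threshold-free interval. This gives $\rho\ge c/m$ in all four classes.

Now let $m\sigma>1/20$, so that $\sigma/k\ge1/(20m)$.

For $\mathsf{Med}$, let $d_1=\min\{d_0,\sigma\}$ and let $X$ be uniform on $[x_0-2\sigma,x_0+2\sigma]$. Apply to $X$ the increasing map that is the identity outside $(x_0-d_1,x_0+d_1)$, sends $x_0$ to $x_0+d_1/5$, and is linear in between. No comparison with a threshold changes. The new variable has median $x_0+d_1/5$ and density at least $5/(24\sigma)$ on the same support. Hence $\rho\ge d_1/10\ge c/m$.

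For the other classes, consider the intervals $[j\sigma/2,(j+1)\sigma/2]\subset[0,1/2]$ with $0\le j<\lfloor1/\sigma\rfloor$. There are at least $1/(2\sigma)$ of them, and each threshold is within $3\sigma$ of at most $14$. So one of them has at most $28k$ thresholds within distance $3\sigma$.

Rescale this interval and these thresholds by $1/\sigma$, and apply Lemma 3. We obtain a point $x$ for which Lemma 4 applies with $1+E_{\mathcal C}\le Ck\Gamma_{\mathcal C}$. Therefore

$$\rho(S,\mathcal C)\ge\frac{c\,\sigma}{k\,\Gamma_{\mathcal C}}\ge\frac{c}{m\,\Gamma_{\mathcal C}}.\qquad\square$$

## V. GAUSSIAN NOISE WITH VARYING VARIANCE

If Gaussian noise has a constant unknown variance, two thresholds identify $\theta^*$ exactly. If the variance may vary, Theorem 3 limits deterministic rules to order $1/m$. We now find what randomized rules achieve. In this section $\sigma$ is fixed, and constants may depend on it.

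**Theorem 5:** *As $m\to\infty$,*

$$\inf_{S\subset[-1,3],\ |S|\le m}\rho(S,\mathsf{Gau})=m^{-(2+o(1))m}.$$

### A. Construction of the Weights

**Lemma 5:** *For large $m$, some set of $m$ thresholds in $[-1,3]$ carries a virtual sensor for $\mathsf{Gau}$ with dead zone $m^{-(2+o(1))m}$.*

*Proof.* Let $p=\lfloor m/\log m\rfloor$, $h=2/p$ and $r=m-p-1$. Use the coarse grid $1,1+h,\dots,3$ and $r$ equidistant points $s_1,\dots,s_r$ in $[-1,-1+h]$.

Given $x\in[0,1]$, let $b$ be the largest coarse point not exceeding $2x+1$. Put $z=b-x$ and $z_j=x-s_j$. These numbers lie in $[1/2,2]$, and $|z-z_j|\le h$.

For a function $\phi$, let $\sum_jw_j\phi(z_j)$ be the value at $z$ of the *odd* polynomial of degree less than $2r$ that agrees with $\phi$ at $z_1,\dots,z_r$. For fixed $m$, the coefficients $w_j$ are bounded uniformly in $x$. Write

$$R(\phi)=\phi(z)-\sum_jw_j\phi(z_j),\qquad\tilde\phi(v)=\phi(\sqrt v)/\sqrt v.$$

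Lagrange's remainder formula in the variable $v=z^2$ gives

$$|R(\phi)|\le\frac{2(4h)^r}{r!}\max_{[1/4,4]}|\tilde\phi^{(r)}|. \tag{9}$$

Put weight $1$ on $b$ and weight $w_j$ on $s_j$. With $\Psi=\Phi(\cdot/\tau)-\frac12$ and $\Delta=x-\theta$, oddness of $\Psi$ yields

$$g(x)=\big[\Psi(z+\Delta)-\Psi(z-\Delta)\big]+R(\Psi)+R\big(\Psi(\cdot-\Delta)-\Psi\big).$$

The bracket has the sign of $\Delta$ and modulus at least $c|\Delta|$. Since

$$\tilde\Psi(v)=\frac1{\sqrt{2\pi}}\int_0^{1/\tau}e^{-\beta^2v/2}\,d\beta,$$

we have $|\tilde\Psi^{(r)}|\le C^r$. Thus (9) gives $|R(\Psi)|\le(Ch)^r/r!$.

For $\phi=\Psi(\cdot-\Delta)-\Psi$, the function $\tilde\phi$ is analytic and bounded by $C|\Delta|$ within complex distance $1/8$ of $[1/4,4]$. Cauchy's estimate and (9) give $|R(\phi)|\le C|\Delta|(32h)^r=o(|\Delta|)$.

After multiplying the weights by a constant, (4) therefore holds with

$$\varepsilon_0=(Ch)^r/r!=m^{-(2+o(1))m}.\qquad\square$$

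### B. Indistinguishable Parameters

Let $S=\{s_1,\dots,s_m\}\subset[-1,3]$, $x\in[0,1/2]$, $a_j=s_j-x$ and $A=\{a_1,\dots,a_m\}$. Suppose that $A\cap(-A)=\emptyset$, and define

$$\omega(z)\triangleq\prod_{j=1}^m(z^2-a_j^2).$$

**Lemma 6:** *Let $0<\Omega\le1$, and suppose that every switch gap of $A$ contains a point $\xi$ with $|\omega(\xi)|\ge\Omega$. Then $\rho(S,\mathsf{Gau})\ge\Omega/(C^mm!)$, provided $m\ge C$.*

*Proof.* Let $B=[1/(1.2\sigma),1/(0.8\sigma)]$. Let $K_\theta\subset\mathbb R^m$ be the convex hull of the vectors $(\Phi(\beta(s_j-\theta)))_{j\le m}$, $\beta\in B$. Take $0<d\le1/2$.

If $K_x$ meets $K_{x+d}$, then $x$ and $x+d$ are indistinguishable. To see this, draw the variances i.i.d. from the two mixing laws and include them in $\mathcal F_{-1}$. It is thus enough to prove $d\ge\Omega/(C^mm!)$ when the two hulls are disjoint.

In that case a separating hyperplane gives $w_0\in\mathbb R$ and $(w_1,\dots,w_m)\ne0$ such that

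$$\Lambda(\theta,\beta)\triangleq w_0+\sum_jw_j\big[\Phi(\beta(s_j-\theta))-\tfrac12\big]$$

satisfies $\Lambda(x,\beta)\le0\le\Lambda(x+d,\beta)$ on $B$. Hence

$$|\Lambda(x,\beta)|\le\sum_jw_j\phi_\beta(a_j),\qquad\phi_\beta(z)\triangleq\Phi(\beta(z-d))-\Phi(\beta z). \tag{10}$$

Put $\mu_i=\sum_jw_ja_j^{2i+1}$ and $\mu=\max_{0\le i<m}|\mu_i|$. The numbers $a_j^2$ are distinct and nonzero, so $\mu>0$. We bound both sides of (10) in terms of $\mu$.

*The left side.* Newton's interpolation formula at the nodes $a_j^2\in[0,9]$ gives a polynomial of degree less than $m$ that agrees with $v^i$ at these nodes. The absolute values of its coefficients sum to at most $\sum_l\binom il9^{i-l}10^l\le19^i$. Hence $|\mu_i|\le19^i\mu$ for all $i$. Now expand

$$\Lambda(x,\beta)=w_0+\frac1{\sqrt{2\pi}}\sum_{i\ge0}\frac{(-1)^i\mu_i\,\beta^{2i+1}}{2^i\,i!\,(2i+1)}.$$

The terms with $i\ge2m$ contribute at most $\mu C^m/(2m)!$ on $B$. The remaining terms form a polynomial of degree less than $4m$, and one of its coefficients has modulus at least $\mu/(C^mm!)$.

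The coefficients of a polynomial of degree $n$ are at most $C^n$ times its maximum modulus on $B$. This follows, for example, by expansion in Chebyshev polynomials. Since $(2m)!/m!\ge m^m$, we obtain for large $m$

$$\max_{\beta\in B}|\Lambda(x,\beta)|\ge\frac{\mu}{C^mm!}. \tag{11}$$

*The right side.* Cut the rectangle $|\operatorname{Re}\zeta|\le4$, $|\operatorname{Im}\zeta|\le1$ along vertical lines through the chosen points $\xi$, one in each switch gap. This gives at most $2m$ rectangles, each containing points of only one label. All zeros of $\omega$ lie in $[-3,3]$, so $|\omega|\ge\Omega$ on every boundary.

On a rectangle with label $+1$, let $\hat\phi(\zeta)=\phi_\beta(\zeta)$. On one with label $-1$, let $\hat\phi(\zeta)=-\phi_\beta(-\zeta)$. These functions are entire and bounded by $Cd$ on the rectangles. Summing over the boundaries, define

$$Q(z)\triangleq\sum\frac1{2\pi\mathrm i}\oint\frac{\hat\phi(\zeta)}{\omega(\zeta)}\,\frac{\omega(\zeta)-\omega(z)}{\zeta-z}\,d\zeta.$$

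By the residue theorem, $Q$ is the polynomial of degree less than $2m$ with $Q(\pm a_j)=\pm\phi_\beta(a_j)$. It is odd by uniqueness.

The second fraction in the integrand is a polynomial in $z$ whose absolute coefficients sum to at most $C^m$. The absolute coefficients of $Q$ therefore sum to at most $C^md/\Omega$. Consequently,

$$\sum_jw_j\phi_\beta(a_j)=\sum_jw_jQ(a_j)\le\mu\,C^md/\Omega. \tag{12}$$

Combining (10), (11) and (12) gives $d\ge\Omega/(C^mm!)$. $\square$

*Proof of Theorem 5.* The upper bound follows from Lemma 5 and Theorem 1. For the lower bound we may assume $|S|=m$, since extra thresholds can only help.

Fix $\nu\in(0,1)$. Call a threshold *heavy* if at least $\nu m$ thresholds lie within $m^{-\nu}$ of it, and *light* otherwise. A maximal family of heavy thresholds with mutual distances above $2m^{-\nu}$ has at most $1/\nu$ members. The heavy thresholds are thus covered by at most $1/\nu$ intervals of length $4m^{-\nu}$.

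It follows that the set of $x$ with $|s+s'-2x|<2m^{-\nu}$ for some heavy $s,s'$ has measure $O(\nu^{-2}m^{-\nu})$. For large $m$, we can choose $x\in[0,1/2]$ outside this set that satisfies Lemma 3 with $P=S$ and $K=m$. Let $\eta_0=1/(4m^2)$, and consider any switch gap of $A=S-x$.

If both endpoints come from heavy thresholds, the midpoint $\xi$ of the gap satisfies $|\omega(\xi)|\ge m^{-2\nu m}$.

Otherwise, since $\omega$ is even, we may assume that one endpoint is $a=s-x$ with $s$ light. Take $\xi$ in the gap at distance $\eta_0/2$ from $a$. The gap has length at least $\eta_0$, so $\xi$ is at least $\eta_0/2$ from every zero of $\omega$. As $s$ is light,

$$\prod_j|\xi-a_j|\ge(\eta_0/2)^{\nu m}\,(m^{-\nu}/2)^m.$$

We also have $|\xi+a_j|\ge|a+a_j|/2$. The inequality between geometric and harmonic means, together with Lemma 3, gives

$$\prod_j|\xi+a_j|\ge\bigg(\frac{m}{2\sum_j|a+a_j|^{-1}}\bigg)^m\ge(Cm\log m)^{-m}.$$

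Lemma 6 therefore applies with $\Omega=m^{-(1+3\nu+o(1))m}$, uniformly in $S$. It gives $\rho(S,\mathsf{Gau})\ge m^{-(2+3\nu+o(1))m}$, and $\nu$ is arbitrary. $\square$

## VI. COMPARISON WITH EQUIDISTANT THRESHOLDS

The same lemmas give the last column of the table. Let $\sigma=1$, and let $S\subset[-1,3]$ be an arithmetic progression with $m$ terms and spacing $h\in[1/m,1]$. Choose $x\in[0,1/2]$ so that every element of $S-x$ is an odd multiple of $h/4$. Then $A\cap(-A)=\emptyset$, and the $2m$ points of $A\cup(-A)$ are at least $h/2$ apart. Hence

$$E_{\mathsf{Sym}}\le2m,\qquad E_{\mathsf{Uni}}\le4m^2,\qquad E_{\mathsf{LC}}\le8m^3.$$

At the midpoint of any gap we also have $|\omega|\ge(h/4)^{2m}(m!)^2\ge C^{-m}$. Lemmas 4 and 6 now yield the stated bounds.

The effect is visible for small $m$. The experiment in [2] uses 32 equidistant thresholds in $[0,2]$. Suppose $\theta^*\in[0,2]$ and the noise is i.i.d. with a symmetric, strictly increasing CDF. The closest threshold has worst-case error $1/31$. Using all midpoints through (3) reduces the limiting error to $1/62$.

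Now take instead the additive basis of Rohrbach's type [12]

$$\tfrac2{143}\big(\{0,1,\dots,7\}\cup\{8,16,\dots,136\}\cup\{137,138,\dots,143\}\big).$$

It also has 32 points in $[0,2]$. Its midpoints are all the multiples of $1/143$ in that interval, so the limiting error is at most $1/286$.

## VII. CONCLUDING REMARKS

We have determined the resolution of a binary sensor with $m$ preset thresholds for five classes of unknown, dependent and nonstationary noise. Symmetry squares the error $1/m$, unimodality gains exactly one further logarithm, and log-concavity squares the error a second time. For Gaussian noise with varying variance, randomization improves the best error from order $1/m$ to $m^{-(2+o(1))m}$.

The constants in Theorem 4 are not optimized. The set (7) is universal, but the weights use the noise class, $\sigma$ and $\kappa$. Theorem 5 is proved only for a bounded threshold range. Natural next steps are to remove that restriction and to design inputs and thresholds jointly for finite impulse response systems.
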